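\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathrm{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\bth}{\boldsymbol{\theta}}
\newcommand{\bbe}{\boldsymbol{\beta}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\bw}{\mathbf{w}}

\begin{document}
\title{Exactly Optimal Resource Allocation and Dithering for MMSE Estimation Using Mixed-Resolution Data at Large Power Budgets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A power-limited receiver can combine cheap 1-bit measurements with expensive analog ones, and it can dither the former. Such systems are usually designed for a linear estimator or for a performance bound, because the minimum mean-squared error (MMSE) has no closed form. In this work we optimize the MMSE itself, over the allocation and over all non-adaptive dithers, in the linear Gaussian orthonormal (LGO) model. We impose one condition on the costs, which holds when both measurement types have the same signal-to-noise ratio (SNR) and an analog measurement is charged as three or more bits. For each fixed SNR and all sufficiently large budgets, we prove that the undithered, purely 1-bit system is exactly optimal if and only if the SNR at the 1-bit converters is at most $1/2$. It is then the only optimum. Between $1/2$ and an explicit second critical SNR, every single-resolution system is suboptimal by a factor bounded away from one. Above the second critical SNR, the optimal system takes as many analog measurements as it can. We also prove that the optimal thresholds for each real coordinate take a number of distinct values that stays bounded as the budget grows. Finally, we show that the critical value $1/2$ persists when the analog measurements are replaced by finite-resolution quantizers with free thresholds and equal SNR.
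\end{abstract}

\section{Introduction}
The power drawn by an analog-to-digital converter (ADC) grows exponentially with its number of bits \cite{walden}. A receiver with a fixed budget must therefore choose between many coarse measurements, a few accurate ones, and a combination of the two. It may also dither, that is, shift or randomize the thresholds of its coarse converters. These choices arise in sensor networks \cite{ribeiro} and in channel estimation for massive multiple-input multiple-output (MIMO) systems \cite{pirzadeh}.

Berman and Routtenberg \cite{br} posed the joint allocation and dithering problem for a Gaussian parameter in the linear Gaussian orthonormal (LGO) model. They computed the mean-squared error (MSE) of the linear minimum MSE (LMMSE) estimator, and minimized it by a search over the allocation and the variance of a Gaussian dither. Their simulation shows three ranges of signal-to-noise ratio (SNR), in which the best system is purely 1-bit, mixed, and purely analog. This leaves open whether these ranges are a property of the measurements or of the chosen estimator and dither.

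The obstacle is that the minimum MSE (MMSE) estimator has a closed form only in special cases \cite{fesl,ding}. Thresholds and dithers have thus been designed through Fisher information and Cram\'er--Rao bounds \cite{papadopoulos,ribeiro,zeitler}. Closest to our work, Kipnis and Duchi \cite{kd} minimize the asymptotic Bayes risk over the distribution of the thresholds, and compute the solution numerically for a uniform prior. Criteria of this kind, and their optimality conditions, are classical in Bayesian experimental design \cite{chaloner}. They describe only the leading term of the MSE, so they cannot identify the optimal system at any finite budget.

The same question appears in the study of suprathreshold stochastic resonance \cite{stocks}. Maximizing mutual information numerically, McDonnell \emph{et al.} \cite{mcdonnell} found that the optimal thresholds of an array of noisy comparators all coincide in strong noise, and split into groups of equal thresholds as the noise decreases. We know of no earlier proof of such behavior for the exact MMSE of large arrays.

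In this work, we minimize the exact MMSE in the LGO model over all allocations and all non-adaptive dithers. Under a condition on the costs (Assumption A.1 below), Theorem~\ref{th1} establishes the three ranges for all sufficiently large budgets and gives their boundaries. The lower boundary is an SNR of exactly $1/2$, about $-3$~dB, however expensive the analog measurements are. Up to this SNR, a single analog measurement or a single nonzero threshold makes the system strictly suboptimal. Theorem~\ref{th2} shows that, at every SNR, the optimal thresholds collapse onto boundedly many values.

The proofs compare designs that differ in only a few measurements. The resulting change in the MMSE is of lower order than the MMSE itself. We show that it is a symmetric holomorphic function of the exchanged thresholds, and that it converges after rescaling. Symmetry then forces nearby thresholds to coincide exactly.

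Section~\ref{s2} gives the model and the optimization problem. Section~\ref{s3} contains the main results, Section~\ref{s4} treats two special cases, and Section~\ref{s5} concludes. The proofs are in the appendices.

\textit{Notation:} Vectors and matrices are in boldface. The standard normal density and distribution function are $\phi$ and $\Phi$, and $\delta_t$ is the unit mass at $t$. The quantizer $\mathcal Q$ returns the signs of the real and imaginary parts of each entry. The letters $C$ and $c$ denote positive constants that do not depend on the budget and may change from line to line.

\section{System Model}\label{s2}
We first recall the LGO model of \cite{br}, with a general dither, and then reduce its MMSE design to a scalar problem.

\subsection{Mixed-Resolution Measurement Model}
The parameter $\bth\sim\mathcal{CN}(\mathbf 0,\mathbf I_M)$ is observed through
\begin{equation}\label{model}
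\mathbf x_a=\mathbf H\bth+\bw_a,\qquad \mathbf x_q=\mathcal Q(\mathbf G\bth+\bw_q+\mathbf d).
\end{equation}
The matrix $\mathbf H$ stacks $n_a$ square blocks with $\mathbf H_i^H\mathbf H_i=\rho_a\mathbf I_M$. The matrix $\mathbf G$ stacks $n_q$ copies of a square block with $\mathbf G_1^H\mathbf G_1=\rho_q\mathbf I_M$. The noise vectors are white and circular Gaussian, with variances $\sigma_a^2,\sigma_q^2>0$, and $\bth,\bw_a,\bw_q,\mathbf d$ are independent.

The dither $\mathbf d$ is otherwise arbitrary. It may be deterministic or random, its entries may be dependent, and the estimator may be told its value. An analog measurement is charged as a $b$-bit conversion, so the power constraint is
\begin{equation}\label{power}
2^bMn_a+2Mn_q\le P .
\end{equation}
We set
\begin{equation}
s=\frac{\rho_q}{\sigma_q^2},\qquad \gamma=\frac{\rho_a/\sigma_a^2}{s},\qquad \kappa=2^{b-1},\qquad \eta=\frac{\gamma}{\kappa},\qquad n=\Big\lfloor\frac{P}{2M}\Big\rfloor .
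\end{equation}
Thus $s>0$ is the SNR at the 1-bit ADCs, while $\gamma>0$ and $\kappa$ are the relative SNR and the relative cost of an analog measurement. We assume throughout:

\smallskip
\noindent\textbf{Assumption A.1.} $\eta\le 1/4$.
\smallskip

\noindent For equal SNRs this means $b\ge3$.

\subsection{MMSE Estimation}
Revealing $\mathbf d$ cannot increase the MMSE, and once it is revealed the MMSE is an average over its values. Hence a deterministic dither is optimal.

For deterministic $\mathbf d$, the problem splits over the $2M$ independent real coordinates of $\sqrt2\,\mathbf G_1\bth/\sigma_q$. After an invertible transformation of each analog block, one such coordinate $u\sim\mathcal N(0,s)$ is observed through
\begin{equation}\label{scalar}
z_j=u+\gamma^{-1/2}w_j'\quad(1\le j\le n_a),\qquad y_i=\operatorname{sign}(u+w_i-t_i)\quad(1\le i\le n_q).
\end{equation}
The noises are independent standard normal variables, and the dither sets the thresholds $t_i\in\R$ freely. We call $\D=(n_a;t_1,\dots,t_{n_q})$ a \emph{design}. Writing $X$ for the data in \eqref{scalar}, its risk is $R(\D)=\E[\operatorname{Var}(u\mid X)]$. The density of $u$ is denoted by $p$.

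\subsection{Optimization of MSE}
The smallest MSE attainable in \eqref{model} under \eqref{power} is $(M/s)R_n^*$, where
\begin{equation}\label{prob}
R_n^*=\min\{R(\D):\ \kappa n_a+n_q\le n\}.
\end{equation}
The minimum exists (Appendix~\ref{aB}). A system with deterministic dither is optimal exactly when every real coordinate uses an optimal design. We therefore study \eqref{prob}, with $s,\gamma,b$ fixed.

\section{Optimization for the Orthonormal Measurement Model}\label{s3}
Subsection~\ref{s3a} solves the limiting form of \eqref{prob}. Subsections~\ref{s3b} and~\ref{s3c} describe the exact minimizers.

\subsection{Asymptotic MSE}\label{s3a}
A 1-bit measurement with threshold $t$ has Fisher information $I(u-t)$, where
\begin{equation}\label{owen}
I(x)=\frac{\phi(x)^2}{\Phi(x)\Phi(-x)},\qquad \frac1{I(x)}=2\int_0^1\frac{e^{x^2(1-z^2)/2}}{1+z^2}\,dz .
\end{equation}
The second formula is Owen's integral for $\Phi(x)\Phi(-x)$ \cite{owen}. It shows that $I$ is even and strictly decreasing in $|x|$, that $|(\log I)'(x)|\le|x|$, and that, for every $\epsilon>0$,
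\begin{equation}\label{tails}
\tfrac2\pi e^{-x^2/2}\le I(x)\le C_\epsilon e^{-(1-\epsilon)x^2/2}.
\end{equation}

A sequence of designs \emph{converges to} $(\alpha,\mu)$ if $\kappa n_a/n\to\alpha$ and $n^{-1}\sum_i\delta_{t_i}\to\mu$ vaguely. A pair with $\alpha\ge0$, $\mu\ge0$ and $\alpha+\mu(\R)\le1$ is called \emph{feasible}. Define
\begin{equation}
J(x)=\alpha\eta+\int I(x-t)\,d\mu(t),\qquad V(\alpha,\mu)=\E[1/J(u)].
\end{equation}
For $\alpha=0$, this is the type of criterion used in \cite{kd,chaloner}.

As $s$ grows, $\E[I(u)]$ decreases continuously from $2/\pi$ to $0$. We let $s_a$ be the value of $s$ at which
\begin{equation}\label{sa}
\E[I(u)]=\eta .
\end{equation}

\begin{proposition}\label{p1}
Under Assumption A.1, $V$ has a unique feasible minimizer $(\alpha^*,\mu^*)$, with value $V^*$, and $\alpha^*+\mu^*(\R)=1$. Optimal designs converge to this pair, and $nR_n^*\to V^*$. Moreover, $s_a>1/2$, and:
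\begin{enumerate}
\item If $s\le1/2$, then $(\alpha^*,\mu^*)=(0,\delta_0)$ and
\begin{equation}\label{v0}
V^*=\frac{2\arctan\sqrt{1-2s}}{\sqrt{1-2s}},
\end{equation}
which is read as $2$ at $s=1/2$.
\item If $1/2<s<s_a$, then $0<\alpha^*<1$.
\item If $s\ge s_a$, then $\alpha^*=1$ and $V^*=1/\eta$.
\end{enumerate}
\end{proposition}
\begin{proof}See Appendix~\ref{aB}.\end{proof}

\subsection{Resource Allocation}\label{s3b}
Proposition~\ref{p1} cannot distinguish designs that differ in $o(n)$ measurements, or whose thresholds differ by $o(1)$. Our main result concerns the exact problem \eqref{prob}.

\begin{theorem}\label{th1}
Under Assumption A.1, there is $n_0=n_0(s,\gamma,b)$ such that the following holds for every $n\ge n_0$.
\begin{enumerate}
\item If $s\le1/2$, the only optimal design is
\[n_a=0,\qquad n_q=n,\qquad t_1=\dots=t_n=0 .\]
\item If $1/2<s<s_a$, every optimal design has $n_a\ge cn$ and $n_q\ge cn$, where $c=c(s,\gamma,b)>0$. Every design within the budget that has $n_a=0$ or $n_q=0$ has risk at least $(1+c)R_n^*$, whatever its thresholds.
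\item If $s>s_a$, every optimal design has $n_a=\lfloor n/\kappa\rfloor$.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{aC}.\end{proof}

In the first range, any dither that is not almost surely zero strictly increases the MMSE, even if the estimator knows its value. At the single point $s=s_a$, we determine the allocation only to the extent that $n_q=o(n)$.

The value $1/2$ comes from the tails of the prior. By Lemma~\ref{l3} below, one more measurement with Fisher information $\mathcal I$ lowers the risk by about $n^{-2}\E[\mathcal I(u)/J(u)^2]$. For the undithered 1-bit system $J=I$. The weight $1/I(x)^2$ grows roughly like $e^{x^2}$, whereas the prior decays like $e^{-x^2/(2s)}$. For $s>1/2$ the weight dominates, and the first analog measurements are worth any fixed price.

The constants $n_0$ and $c$ are not explicit. In particular, just above $s=1/2$ the gain from mixing may be very small.

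\subsection{Optimization with Dithering}\label{s3c}
In the mixed range the optimal system has order $n$ thresholds, each of which can be chosen separately. Only boundedly many different values are ever used.

\begin{theorem}\label{th2}
Under Assumption A.1, for every $s>0$ there is $K=K(s,\gamma,b)<\infty$ such that, for every $n$, every optimal design has at most $K$ distinct thresholds.

More precisely, let $J$ correspond to $(\alpha^*,\mu^*)$ and put
\begin{equation}\label{g}
g(t)=\E\big[I(u-t)/J(u)^2\big].
\end{equation}
Then $g$ is real analytic and has a finite set $\mathcal T$ of global maximizers. As $n\to\infty$, all thresholds of optimal designs approach $\mathcal T$ uniformly. If $k\ge2$ is the smallest positive order with $g^{(k)}(t^*)\ne0$ at $t^*\in\mathcal T$, then for all large $n$ the thresholds near $t^*$ take at most $k-1$ distinct values. In particular, they are all equal if $g''(t^*)<0$.
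\end{theorem}
\begin{proof}See Appendix~\ref{aC}.\end{proof}

The finiteness of $\mathcal T$ follows from an analyticity argument in the manner of Smith \cite{smith}. The new assertion is the exact coincidence of thresholds at finite $n$.

\section{Special Cases}\label{s4}
We now consider the two applications treated in \cite{br}.

\subsection{Estimation of a Scalar Parameter}
Model \eqref{scalar} describes a sensor network that observes one quantity. Since the transition at $s=1/2$ comes from the tails, one may ask whether it depends on the unlimited range of an ideal analog sensor. The next result shows that it does not.

\begin{proposition}\label{p2}
Let $\gamma=1$ and $b\ge3$. Suppose that each $z_j$ is seen only through a quantizer with $2^b$ interval cells, whose thresholds are chosen by the designer. For each $s$ and all sufficiently large $n$:
\begin{enumerate}
\item If $s\le1/2$, the design with $n$ zero-threshold 1-bit measurements is the only optimum.
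\item If $s>1/2$, every purely 1-bit design has risk at least $1+c$ times that of some design that uses $b$-bit ADCs.
\item If $s>1/2$, every purely 1-bit design with identical thresholds has risk at least $1+c$ times that of the best purely 1-bit design.
\end{enumerate}
Here $c=c(s,b)>0$, and all designs have cost at most $n$.
\end{proposition}
\begin{proof}See Appendix~\ref{aE}.\end{proof}

Parts 1 and 3 settle when identical thresholds minimize the MMSE of a large comparator array with Gaussian signal and noise. They do so if and only if the noise variance is at least twice the signal variance.

\subsection{Channel Estimation in Massive MIMO}
With repeated orthogonal pilots and independent Rayleigh fading, each antenna obeys the LGO model \cite[Sec.~IV-B]{br}. The simulations of \cite{br} use $\rho_a=\rho_q=1$, a common noise variance $\sigma^2$, and $b=6$, so that $\eta=1/32$. For large budgets, the undithered 1-bit receiver is then optimal exactly when $\sigma^2\ge2$. Numerical evaluation of \eqref{sa} places the start of the purely analog range near $27$~dB. The boundary $\sigma^2=2$ also appears in \cite{br}, but for another estimator and one particular budget, and our theorem does not explain that observation.

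The choice of estimator has a large effect. With a Gaussian dither of variance $\sigma_d^2$ on the 1-bit ADCs and $r=\rho_q/(\rho_q+\sigma_q^2+\sigma_d^2)$, the formula of \cite[Th.~1]{br} can be rearranged as
\[
\frac{M}{\mathrm{MSE}_{\rm LMMSE}}=1+s\gamma n_a+\frac{rn_q}{\arccos r+n_q(\arcsin r-r)} .
\]
Since $r\le s/(1+s)$ and $\arcsin r-r\ge r^3/6$, the last term is $O(n^{2/3})$, uniformly in $\sigma_d^2$. The best system of this kind therefore has MSE $(1+o(1))M/(s\eta n)$, which exceeds the optimum by the asymptotic factor $1/(\eta V^*)$. For the parameters above and $\sigma^2\ge2$, \eqref{v0} puts this factor between $16$ and $64/\pi$.

\section{Conclusion}\label{s5}
We studied allocation and non-adaptive dithering for the MMSE estimator in the LGO model, under Assumption A.1. For all sufficiently large budgets, the optimal system is purely 1-bit and undithered up to an SNR of $1/2$. It is mixed between $1/2$ and $s_a$, and analog above $s_a$ apart from leftover power. Its thresholds take boundedly many values per real coordinate. We do not know whether the first statement holds for every budget. Adaptive thresholds and general measurement matrices are not covered.

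\appendices

\section{Properties of the Posterior}\label{aA}
In this appendix, $X$ consists of $O(n)$ measurements that are independent given $u$. Each is either analog or reports which cell of a finite interval partition contains $u+w_i$. Their total Fisher information is $nJ_n$. For designs converging to $(\alpha,\mu)$, we have $J_n\to J$ pointwise. All statements apply equally to subsequences.

Let $f\propto e^{-\Psi}$ be the posterior density, let $m$ and $v$ be its mean and variance, and let $e=u-m$. We use two known facts.
\begin{itemize}
\item[F1.] If a density on a convex set is proportional to $e^{-U}$ with $\nabla^2U\succeq\mathbf D\succ0$, then its covariance is at most $\mathbf D^{-1}$ \cite{bl}.
\item[F2.] A log-concave density $f$ on $\R$ with mean $m$ and variance $v$ satisfies $f(m)\ge1/(8\sqrt v)$ and $\int|x-m|^kf\,dx\le C_kv^{k/2}$ for $k\ge1$ \cite[Sec.~5]{lv}.
\end{itemize}

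The log-likelihood of a cell $A$ is $-x^2/2+\log\int_Ae^{xz}\phi(z)\,dz$. Its second derivative is the variance of a truncated normal law minus one, which lies in $[-1,0]$ by F1. Its third derivative is the third central moment of that law, which is bounded by F2. Hence
\begin{equation}\label{curv}
\Psi''\ge1/s+\gamma n_a,\qquad v\le(1/s+\gamma n_a)^{-1},\qquad|\Psi'''|\le Cn .
\end{equation}

We work with the Stein kernel \cite{stein} of the posterior,
\[
\tau(x)=\frac1{f(x)}\int_x^\infty(z-m)f(z)\,dz>0,
\]
and write $\tau=\tau(u)$ and $T_n=n\tau$. For $x\ge m$ and $h\ge0$, log-concavity gives $f(x+h)/f(x)\le f(m+h)/f(m)$. Thus $\tau(x)\le(|x-m|+\sqrt v)/f(m)$, and the same bound holds for $x\le m$ by reflection. By F2,
\begin{equation}\label{taumom}
\E[\tau^k\mid X]\le C_kv^k .
\end{equation}
For smooth $q$ such that $q$ and $q'$ grow at most exponentially, integration by parts gives
\begin{equation}\label{stein}
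\E[e\,q(u)\mid X]=\E[\tau q'(u)\mid X].
\end{equation}
In particular, $nR=\E[T_n]$.

The first two lemmas adapt standard local expansions and Hellinger bounds \cite{ih}.

\begin{lemma}\label{l1}
If $J_n\to J>0$ pointwise, then $m\to u$ and $T_n\to1/J(u)$ in probability.
\end{lemma}
\begin{proof}
Condition on $u$ and write $J=J(u)$. The variable $Z_n=-\Psi'(u)/\sqrt n$ has bounded mean and variance. Also, $\Psi''(u)/n$ has mean tending to $J$ and variance $O(1/n)$. It therefore suffices to treat sequences of outcomes along which $\Psi''(u)/n\to J$ and $Z_n$ tends to a finite limit $Z$.

Along such a sequence, \eqref{curv} gives
\[
\psi_n(h):=\Psi(u+h/\sqrt n)-\Psi(u)\to-Zh+Jh^2/2
\]
locally uniformly. By convexity, $\psi_n(h)\ge|h|-C$ for large $n$. Dominated convergence yields $\sqrt n(m-u)\to Z/J$, and then
\[
T_n=\int_0^\infty\big(h-\sqrt n(m-u)\big)e^{-\psi_n(h)}dh\to\int_0^\infty(h-Z/J)e^{Zh-Jh^2/2}dh=\frac1J .\qedhere
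\]
\end{proof}

Call a sequence \emph{regular} if $J_n\to J>0$ pointwise and $(nv)^2$ is uniformly integrable. Splitting according to whether $nv>\Lambda^{1/4}$, and using \eqref{taumom} with $k=2$ and $k=4$, gives
\[
\E[T_n^2;\,T_n>\Lambda]\le C\,\E[(nv)^2;\,nv>\Lambda^{1/4}]+C/\Lambda .
\]
So for a regular sequence $T_n^2$ is uniformly integrable, and
\begin{equation}\label{L2}
T_n\to1/J(u)\ \text{ in }L^2,\qquad nR\to\E[1/J(u)].
\end{equation}

\begin{lemma}\label{l2}
A sequence with $J_n\to J>0$ is regular if one of the following holds for all large $n$:
\begin{enumerate}
\item[(i)] $n_a\ge cn$;
\item[(ii)] $s<1/2$, and at least $cn$ 1-bit thresholds lie in a fixed bounded interval;
\item[(iii)] there are at least $\lfloor cn/(1+j^2)\rfloor$ 1-bit thresholds at each integer $j$;
\item[(iv)] $s=1/2$, and at least $n/2$ 1-bit thresholds lie in $[-1/\log n,\,1/\log n]$.
\end{enumerate}
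\end{lemma}
\begin{proof}
Case (i) follows from \eqref{curv}. Case (iv) is proved in Appendix~\ref{aD}.

Let $\tilde u$ be the posterior mode and let $k\ge1$. Then $v^k\le\E[|u-\tilde u|^{2k}\mid X]$. If $x$ lies between $u$ and $\tilde u$, then $f(x)\ge f(u)$. By Markov's inequality for $\sqrt{f(x)/f(u)}$, this event has conditional probability, given $u$, at most $\sqrt{p(x)/p(u)}\,A(u,x)$. Here $A(u,x)$ is the Hellinger affinity of the laws of $X$ at the parameter values $u$ and $x$.

Affinities multiply over measurements and are at most one. Since $(\arcsin\sqrt\Phi)'=\sqrt I/2$, a 1-bit measurement contributes the factor
\begin{equation}\label{aff}
\cos\Big(\frac12\int_u^x\sqrt{I(z-t_i)}\,dz\Big)\le\exp\Big(-\frac18\Big(\int_u^x\sqrt{I(z-t_i)}\,dz\Big)^2\Big).
\end{equation}
Write $|u-\tilde u|^{2k}$ as the integral of $2k|x-u|^{2k-1}$ over the points $x$ between $u$ and $\tilde u$. The resulting bound is symmetric in $u$ and $x$. Calling the one of smaller modulus $a$ and the other $a+h$, we obtain
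\begin{equation}\label{dbl}
\E|u-\tilde u|^{2k}\le4k\int_\R\int_{|a+h|\ge|a|}|h|^{2k-1}\sqrt{p(a)p(a+h)}\,A(a,a+h)\,dh\,da .
\end{equation}

Put $B(a)=\sum_iI(|a-t_i|+1)$. By \eqref{aff}, $A(a,a+h)\le\exp(-\min(h^2,1)B(a)/8)$. For $|h|\le1$, use $p(a+h)\le p(a)$. For $|h|>1$, use $|h|\le2|a+h|$ and
\[
\int_{|x|\ge|a|}|x|^{2k-1}\sqrt{p(x)}\,dx\le C(1+|a|)^{2k}\sqrt{p(a)} .
\]
This gives
\[
\E[v^k]\le C\int p(a)(1+|a|)^{2k}\min\{1,B(a)^{-k}\}\,da .
\]
In case (ii), \eqref{tails} gives $B(a)\ge cn\,e^{-(|a|+C)^2/2}$, so $\E[(nv)^k]$ is bounded whenever $ks<1$. We take $k\in(2,1/s)$. In case (iii), $\min\{1,1/B(a)\}\le C(1+a^2)/n$, so $\E[(nv)^k]$ is bounded for every $k$.
\end{proof}

The next lemma is the main tool. Let $Y$ be a bounded number of additional analog or 1-bit measurements, with total Fisher information $\mathcal I$. Let $\Delta_n(Y)$ be $n^2$ times the decrease in risk obtained by adding $Y$ to $X$.

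\begin{lemma}\label{l3}
Consider a regular sequence, and define $g$ from its limit $J$ by \eqref{g}.
\begin{enumerate}
\item[(a)] $\Delta_n(Y)\le\E[\mathcal I(u)/J(u)^2]+o(1)$, uniformly in the thresholds of $Y$.
\item[(b)] For fixed $Y$, $\Delta_n(Y)\to\E[\mathcal I(u)/J(u)^2]$.
\item[(c)] Let $F_n(\bt)=\Delta_n(Y)$ when $Y$ consists of $k$ bits with thresholds $\bt\in\R^k$. Then $F_n$ extends to a symmetric holomorphic function on $\{\bt\in\mathbb C^k:\|\operatorname{Im}\bt\|<1\}$. The function $g$ extends holomorphically to $|\operatorname{Im}t|<1$, and $F_n(\bt)\to\sum_jg(t_j)$ locally uniformly.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $q_y(u)$ be the likelihood of $Y$, and let $S=q_Y'(u)/q_Y(u)$ be its score. By Bayes' rule and \eqref{stein},
\begin{equation}\label{upd}
\E[u\mid X,Y=y]-m=\frac{\E[\tau q_y'(u)\mid X]}{\E[q_y(u)\mid X]}=\E[\tau S\mid X,Y=y].
\end{equation}
Therefore
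\[
\Delta_n(Y)=\big\|\E[T_nS\mid X,Y]\big\|_2^2\le\E[T_n^2\,\mathcal I(u)].
\]
Since $\mathcal I$ is uniformly bounded, (a) follows from \eqref{L2}.

For (b), \eqref{L2} gives $T_nS\to S/J(u)$ in $L^2$. The limit can be approximated in $L^2$ by bounded continuous functions $h(u,Y)$. Each of these is the $L^2$ limit of the $(X,Y)$-measurable variables $h(m,Y)$, by Lemma~\ref{l1}. Hence $\E[T_nS\mid X,Y]\to S/J(u)$ in $L^2$, which proves (b).

For (c), the function $q_y(x)=\prod_j\Phi(y_j(x-t_j))$ is entire in $\bt$, and
\[
F_n(\bt)=n^2\,\E\sum_y\frac{U_y^2}{W_y},\qquad U_y=\E[\tau q_y'(u)\mid X],\quad W_y=\E[q_y(u)\mid X].
\]
Write $\bt=\mathbf a+\mathrm i\bbe$ with $\|\bbe\|<1$. Let $\bw$ be the noise vector of the $k$ new bits. Let $E_y$ be the event that they equal $y$ at the real thresholds $\mathbf a$, and put $P_y=\Pr(E_y\mid X)$. From $\phi(w+\mathrm i\beta)=\phi(w)e^{-\mathrm i\beta w+\beta^2/2}$ we get
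\begin{align*}
W_y&=e^{\|\bbe\|^2/2}\,\E\big[e^{-\mathrm i\bbe^T\bw}1_{E_y}\mid X\big],\\
U_y&=e^{\|\bbe\|^2/2}\,\E\Big[\tau e^{-\mathrm i\bbe^T\bw}\sum_j(w_j+\mathrm i\beta_j)1_{E_y}\Bigm|X\Big].
\end{align*}
Given $X$ and $E_y$, the pair $(u,\bw)$ has density proportional to $f(u)\prod_j\phi(w_j)$ on a convex set. By F1, $\bbe^T\bw$ has conditional variance at most $1$. Centering it and using $\cos x\ge1-x^2/2$ gives
\[
|W_y|\ge\tfrac12e^{\|\bbe\|^2/2}P_y>0 .
\]
By the Cauchy--Schwarz inequality,
\[
|U_y|^2\le e^{\|\bbe\|^2}P_y\,\E\Big[\tau^2\Big|\sum_j(w_j+\mathrm i\beta_j)\Big|^21_{E_y}\Bigm|X\Big].
\]
As $\bw$ is independent of $(u,X)$, summing over $y$ gives $\sum_y|U_y^2/W_y|\le7k\,\E[\tau^2\mid X]$. So $F_n$ is holomorphic, and $|F_n|\le7k\,\E[T_n^2]\le C$. It is symmetric by construction.

By Montel's theorem, every subsequence of $F_n$ has a locally uniform limit point. By (b), all limit points equal $\sum_jg(t_j)$ on $\R^k$, so they coincide. The case $k=1$ gives the extension of $g$.
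\end{proof}

\section{Proof of Proposition \ref{p1}}\label{aB}
\emph{Existence of optimal designs.} If $q(X\mid x)$ is the likelihood, then $s-R$ is the integral over the data of
\[
\Big(\int xp(x)q(X\mid x)\,dx\Big)^2\Big/\int p(x)q(X\mid x)\,dx .
\]
This ratio is at most $\int x^2p(x)q(X\mid x)\,dx$. By dominated convergence, $R$ is continuous in the thresholds on $[-\infty,\infty]^{n_q}$. A bit with infinite threshold is useless, whereas \eqref{upd} shows that a bit with finite threshold strictly lowers the risk. Hence \eqref{prob} has a minimizer, and every minimizer uses the whole budget.

\emph{The limiting problem.} The feasible set is vaguely compact, $V$ is lower semicontinuous by Fatou's lemma, and $V(1,0)=1/\eta$. So a minimizer exists and has a finite value. By strict convexity of $1/x$, all minimizers have the same $J$. This function determines $\alpha\eta=\lim_{x\to\infty}J(x)$. It also determines $\mu$, because the Fourier transform of $I$ is entire and has only isolated zeros.

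Suppose that designs converge to $(\alpha,\mu)$. Adding $\lceil\epsilon n\rceil$ analog measurements can only lower the risk. Lemma~\ref{l1} and Fatou's lemma then give $\liminf nR\ge\E[1/(J(u)+\gamma\epsilon)]$. Letting $\epsilon\to0$,
\begin{equation}\label{lower}
\liminf nR\ge V(\alpha,\mu).
\end{equation}
Conversely, every feasible pair is a limit of designs of cost at most $n$, obtained by taking quantiles of $\mu$ as thresholds. For the pair $((1-\epsilon)\alpha^*+\epsilon,(1-\epsilon)\mu^*)$, these designs are regular by Lemma~\ref{l2}(i), and $\lim nR\le V^*/(1-\epsilon)$. With compactness and \eqref{lower}, this proves that $nR_n^*\to V^*$ and that optimal designs converge to $(\alpha^*,\mu^*)$.

\emph{Optimality conditions.} Consider a feasible pair with $V=\E[1/J]<\infty$, and let $\tilde J\ge0$. Put $J_\epsilon=(1-\epsilon)J+\epsilon\tilde J$. For $\epsilon\le1/2$ we have $(1/J-1/J_\epsilon)/\epsilon\ge-2/J$, so Fatou's lemma gives
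\begin{equation}\label{dir}
\liminf_{\epsilon\downarrow0}\frac{V-\E[1/J_\epsilon]}{\epsilon}\ge\E[\tilde J/J^2]-V .
\end{equation}
Also, $1/\tilde J\ge2/J-\tilde J/J^2$. Hence the pair is optimal if and only if
\begin{equation}\label{kkt}
\eta\,\E[J^{-2}]\le V\qquad\text{and}\qquad g(t)\le V\ \text{ for all }t .
\end{equation}
Since $V=\alpha\eta\,\E[J^{-2}]+\int g\,d\mu$, an optimal pair has $\alpha+\mu(\R)=1$, and $g=V$ holds $\mu$-almost everywhere. Below we write $\omega=p/J^2$, so that $g(t)=\int\omega(x)I(x-t)\,dx$.

\emph{The range $s\le1/2$.} Take $(\alpha,\mu)=(0,\delta_0)$, so that $J=I$. By \eqref{owen},
\[
\sqrt{\omega(x)}\ \propto\ \int_0^1\frac{\exp\big(\frac{x^2}2(1-z^2-\frac1{2s})\big)}{1+z^2}\,dz ,
\]
which is strictly decreasing in $|x|$. Consequently,
\begin{equation}\label{uni}
g'(t)=-\int_0^\infty I'(x)\big[\omega(t+x)-\omega(t-x)\big]dx<0\quad(t>0),\qquad g''(0)=-2\int_0^\infty I'\omega'\,dx<0 .
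\end{equation}
So the even function $g$ has its only maximum at $0$, where $g(0)=V$. Again by \eqref{owen},
\[
V=2\int_0^1\frac{dz}{(1+z^2)\sqrt{1-s+sz^2}} .
\]
The substitution $y=z/\sqrt{1-s+sz^2}$ turns this into $2\int_0^1dy/(1+(1-2s)y^2)$, which is \eqref{v0}.

It remains to check the first condition in \eqref{kkt}. We claim that
\begin{equation}\label{four}
\E[I(u)^{-2}]<4\,\E[I(u)^{-1}]\qquad(s\le1/2).
\end{equation}
The ratio of the two expectations is the mean of $1/I$ under the density proportional to $p/I$. These densities have a monotone likelihood ratio in $|x|$ as $s$ increases, so it suffices to take $s=1/2$. There $\E[I^{-1}]=2$. Using polar coordinates and $\arctan y\le\pi/4+(y-1)/2$,
\begin{align*}
\E[I^{-2}]&=4\sqrt2\int_0^1\!\!\int_0^1\frac{dy\,dz}{(1+y^2)(1+z^2)\sqrt{y^2+z^2}}\le8\sqrt2\int_0^{\pi/4}\arctan(\sec\beta)\,d\beta\\
&\le8\sqrt2\Big(\frac{\pi^2}{16}+\frac{\log(1+\sqrt2)-\pi/4}{2}\Big)<7.6 .
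\end{align*}
This proves \eqref{four}. By Assumption A.1, \eqref{kkt} holds.

\emph{The range $s>1/2$.} At the optimum, \eqref{kkt} gives $\int\omega<\infty$, so $g$ vanishes at infinity. Since $g=V^*$ holds $\mu^*$-almost everywhere, $\mu^*$ is supported in some interval $[-L,L]$. If $\alpha^*=0$, then $J(x)\le I(|x|-L)$ for $|x|\ge L$. By \eqref{tails} and $s>1/2$, this implies $\omega(x)\to\infty$, a contradiction. Thus $\alpha^*>0$.

Finally, take $(\alpha,\mu)=(1,0)$, so that $J=\eta$ and $V=1/\eta$. Then $\omega$ is Gaussian, and \eqref{uni} shows that $\max g=\E[I(u)]/\eta^2$. So \eqref{kkt} holds exactly when $s\ge s_a$. At $s=1/2$, Jensen's inequality gives $\E[I(u)]\ge1/2>\eta$, whence $s_a>1/2$. \hfill$\square$

\section{Proof of Theorems \ref{th1} and \ref{th2}}\label{aC}
If an assertion failed for infinitely many $n$, we could choose optimal designs $\D_n$ that violate it along a subsequence. It therefore suffices to consider an arbitrary sequence of optimal designs.

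By Proposition~\ref{p1}, this sequence converges to $(\alpha^*,\mu^*)$. It satisfies condition (i) of Lemma~\ref{l2} if $s>1/2$, and condition (ii) if $s<1/2$. If $s=1/2$, Appendix~\ref{aD} shows that $n-o(n)$ thresholds lie in the interval of condition (iv). In each case, deleting any bounded number of measurements leaves a regular sequence with the same limit $J$.

We apply Lemma~\ref{l3} with $X$ equal to the remaining data. By optimality, \emph{the deleted group maximizes $\Delta_n$ among all groups of the same cost.}

\emph{Step 1: location of the thresholds.} The function $g$ is positive, real analytic, and vanishes at infinity. So $\mathcal T$ is finite and nonempty. Delete any one threshold $t^{(n)}$ of $\D_n$. For $t^*\in\mathcal T$, Lemma~\ref{l3}(a) and (b) give
\[
g(t^*)+o(1)=F_n(t^*)\le F_n(t^{(n)})\le g(t^{(n)})+o(1).
\]
Hence the distance from $t^{(n)}$ to $\mathcal T$ tends to zero. Since the threshold was arbitrary, the convergence is uniform over all thresholds.

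\emph{Step 2: exact coincidence.} Fix $t^*\in\mathcal T$, and let $k$ be as in Theorem~\ref{th2}. Suppose that, along a subsequence, $\D_n$ has $k$ distinct thresholds that tend to $t^*$. Delete them, and collect them in a vector $\bt^{(n)}$. This vector maximizes $F_n$ on $\R^k$, so $\nabla F_n(\bt^{(n)})=\mathbf 0$.

Let $\Omega$ be the $k$th power of a small complex disc centered at $t^*$. For a symmetric holomorphic function $F$ on $\Omega$, define
\[
\mathcal LF(\bt)=\sum_{j=1}^k\frac{\partial_jF(\bt)}{\prod_{l\ne j}(t_j-t_l)} .
\]
This function is symmetric. Its product with $\prod_{j<l}(t_j-t_l)$ is holomorphic and antisymmetric, and so vanishes on every hyperplane $t_j=t_l$.

If a holomorphic function $h$ on $\Omega$ vanishes on that hyperplane, then
\[
\frac{h(\bt)}{t_j-t_l}=\int_0^1\partial_jh\big(t_1,\dots,t_{j-1},\,t_l+\lambda(t_j-t_l),\,t_{j+1},\dots,t_k\big)\,d\lambda .
\]
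This division preserves holomorphy and locally uniform convergence. By continuity, it also preserves vanishing on the other hyperplanes. Dividing by the factors one at a time shows that $\mathcal LF_n$ extends holomorphically to $\Omega$. By Lemma~\ref{l3}(c), it converges locally uniformly to $\mathcal LF$, where $F(\bt)=\sum_jg(t_j)$.

The function $\mathcal LF$ is the divided difference of $g'$ at $t_1,\dots,t_k$. Therefore
\[
0=\mathcal LF_n(\bt^{(n)})\longrightarrow\frac{g^{(k)}(t^*)}{(k-1)!}\ne0,
\]
a contradiction. Steps 1 and 2 bound the number of distinct thresholds for all large $n$. For the finitely many other budgets this number is at most $n$. This proves Theorem~\ref{th2}.

\emph{Step 3: no analog measurement when $s\le1/2$.} Suppose that $\D_n$ contains one, and delete it. Its value $\Delta_n$ tends to $\kappa\eta\,\E[I^{-2}]$. A group of $\kappa$ zero-threshold bits has the same cost, and its value tends to $\kappa\,\E[I^{-1}]$. The latter is strictly larger, by \eqref{four} and Assumption A.1. So $n_a=0$ and $n_q=n$ for large $n$.

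By \eqref{uni}, $\mathcal T=\{0\}$ and $g''(0)<0$. Steps 1 and 2 show that all $n$ thresholds have one common value $t=t^{(n)}$, which tends to $0$.

\emph{Step 4: the common threshold is zero.} Let $R(t)$ be the risk of $n$ bits with common threshold $t$. In this step, all expectations refer to the zero-threshold design, which is regular by Lemma~\ref{l2}(ii) or (iv).

Shifting all thresholds by $t$ is equivalent to multiplying the prior by $\ell=\exp(-tu/s-t^2/(2s))$. Hence
\[
R(t)=\E[\ell e^2]-\E\Big[\frac{\E[\ell e\mid X]^2}{\E[\ell\mid X]}\Big].
\]
By \eqref{stein}, $\E[\ell e\mid X]=-(t/s)\E[\ell\tau\mid X]$. So the subtracted term is at most $(t/s)^2\E[\ell\tau^2]$. Since $v\le s$, we have $\E[\tau^3]\le C\,\E[v^2]=O(n^{-2})$. H\"older's inequality then bounds the subtracted term by $Ct^2n^{-4/3}$ for $|t|\le1$.

The symmetry $(u,X)\mapsto(-u,-X)$ gives
\[
\E[\ell e^2]=\exp\Big(-\frac{t^2}{2s}\Big)\E\big[e^2\cosh(tu/s)\big]\ge\Big(1-\frac{t^2}{2s}\Big)\Big(R(0)+\frac{t^2}{2s^2}\E[e^2u^2]\Big).
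\]
By \eqref{stein}, $n\E[e^2u^2]=\E[T_n(u^2+2ue)]$. This tends to $\E[u^2/I(u)]$, by \eqref{L2} and $\E[e^4]\le C\,\E[v^2]\to0$. Also $nR(0)\to\E[1/I(u)]$. Thus, as $n\to\infty$ and $t\to0$,
\[
n\big(R(t)-R(0)\big)\ge\frac{t^2}{2s}\Big[\operatorname{Cov}\Big(\frac{u^2}{s},\frac1{I(u)}\Big)-o(1)\Big].
\]
The covariance is positive, because both arguments strictly increase with $|u|$. Optimality forces $t^{(n)}=0$ for large $n$. This proves part 1 of Theorem~\ref{th1}.

\emph{Step 5: $1/2<s<s_a$.} Here $\kappa n_a/n\to\alpha^*\in(0,1)$ and the whole budget is used, so both counts are at least $cn$. Suppose that single-resolution designs had $nR\to V^*$ along a subsequence. By compactness and \eqref{lower}, $V$ would have a minimizer with $\alpha=0$ or $\mu=0$. This contradicts Proposition~\ref{p1}, and part 2 follows.

\emph{Step 6: $s>s_a$.} Now $J=\eta$ and $\max g<1/\eta$. Suppose that $\D_n$ has $\kappa$ bits, and delete them. By Lemma~\ref{l3}(a), their value is at most $\kappa\max g+o(1)$. One analog measurement has the same cost, and its value tends to $\gamma/\eta^2=\kappa/\eta$, which is larger. So $n_q<\kappa$ for large $n$. As the whole budget is used, part 3 follows. \hfill$\square$

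\section{The Critical Case $s=1/2$}\label{aD}
Here $p(x)\propto e^{-x^2}$. The calculations \eqref{uni}--\eqref{four}, which do not use Lemma~\ref{l2}, give
\begin{equation}\label{crit}
\E[I^{-1}]=2,\qquad\eta\,\E[I^{-2}]<2,\qquad g(t)\le2-c\min(t^2,1).
\end{equation}

\emph{Proof of Lemma~\ref{l2}(iv).} Conditional expectations preserve uniform integrability. So it suffices to prove this property for $n^2(u-\tilde u)^4$. As in \eqref{dbl}, $\E(n^2(u-\tilde u)^4-\Lambda^4)_+$ is at most
\[
8\int_\R\Big[n^2\!\int_{|a+h|\ge|a|,\ |h|>\Lambda/\sqrt n}|h|^3\sqrt{p(a)p(a+h)}\,A(a,a+h)\,dh\Big]da .
\]
The region $|a|>\log n$ contributes $o(1)$. So does the region where $|a|\ge1$ and $ah<0$: there the segment from $a$ to $a+h$ contains $[-1,1]$, and $A\le e^{-cn}$. Discard these two regions.

Put $\delta=1/(1+|a|)$. Since $|(\log I)'(x)|\le|x|$, we have $I(z-t)\ge cI(a)$ whenever $|z-a|\le\delta$, $|t|\le1/\log n$ and $|a|\le\log n$. By \eqref{aff},
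\[
A(a,a+h)\le\exp\big(-cnI(a)\min(h^2,\delta^2)\big).
\]
The part $|h|\le\delta$ of the bracket is therefore at most $Cp(a)/I(a)^2$.

For the other part, the integral of $|h|^3\sqrt{p(a+h)/p(a)}$ over the remaining $h$ is at most $C\delta^4$. This is clear for $|a|<1$. For $|a|\ge1$, it holds because the square root equals $e^{-|ah|-h^2/2}$. So this part is at most
\[
Cn^2p(a)\delta^4e^{-cnI(a)\delta^2}\le Cp(a)/I(a)^2 .
\]
For $|a|\le L$, the same estimates bound the bracket by $C_L\int_\Lambda^\infty h^3e^{-c_Lh^2}dh+o(1)$. Hence
\[
\limsup_n\E\big(n^2(u-\tilde u)^4-\Lambda^4\big)_+\le C\int_{|a|>L}\frac{p(a)}{I(a)^2}\,da+C_L\int_\Lambda^\infty h^3e^{-c_Lh^2}dh .
\]
Letting $\Lambda\to\infty$ and then $L\to\infty$ completes the proof.

\emph{Optimal designs satisfy condition (iv).} We first show that the zero-threshold design has
\begin{equation}\label{up}
nR\le2+O(n^{-c}).
\end{equation}
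Let $\hat p$ be the fraction of positive bits, $\bar u=\Phi^{-1}(\hat p)$, and $a_n=\sqrt{\log n}/10$. Estimate $u$ by $\bar u$ if $|\bar u|\le a_n$, and by $m$ otherwise. By Hoeffding's inequality, the event $|\hat p-\Phi(u)|>n^{-1/3}$ has probability at most $2e^{-2n^{1/3}}$. Its contribution is negligible, since the error has fourth moment $O(\log^2n)$.

On the complementary event, use $\phi\ge n^{-1/100}$ on $[-a_n-1,a_n+1]$, which holds for large $n$. If $|\bar u|\le a_n$, the mean value theorem gives
\[
|\bar u-u|\le\big(1+O(n^{-1/5})\big)\,|\hat p-\Phi(u)|/\phi(u).
\]
This case contributes at most $(1+O(n^{-1/5}))\E[I^{-1}]$ to $n$ times the MSE. If $|\bar u|>a_n$, then $|u|\ge a_n-1$, an event of probability $O(n^{-c})$. The proof of Lemma~\ref{l2}(ii) with $k=3/2$, together with F2, shows that $\E[(ne^2)^{3/2}]$ is bounded. H\"older's inequality now gives \eqref{up}.

Next, take an optimal design with total score $S$, and use a weighted Cram\'er--Rao argument. Put $h=\min(1/I,n^{1/4})$ and $\xi=h'(u)+h(u)(S-u/s)$. Integration by parts gives $\E[e\xi]=-\E[h]$. Since $|h'(x)|\le|x|h(x)$,
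\[
\E[\xi^2]=n\E[h^2J_n]+O(\sqrt n).
\]
Also $\E[h]\ge2-n^{-1/4}\E[I^{-2}]$. Expanding $\E(e+\xi/n)^2\ge0$ and using \eqref{crit}, we get
\[
nR\ge4-\E[J_n/I^2]-O(n^{-1/4})\ge2+\frac cn\Big(\kappa n_a+\sum_i\min(t_i^2,1)\Big)-O(n^{-1/4}).
\]
By optimality and \eqref{up}, the quantity in parentheses is $O(n^{1-c})$. Hence $n-o(n)$ thresholds lie in $[-1/\log n,1/\log n]$. \hfill$\square$

\section{Proof of Proposition \ref{p2}}\label{aE}
Quantizing an analog measurement cannot lower the risk. So part 1 follows from Theorem~\ref{th1}.

Let $s>1/2$, and let $\nu$ be the probability measure proportional to $\sum_{j\in\mathbb Z}\delta_j/(1+j^2)$. Then $V(0,\nu)<\infty$. So $V(0,\cdot)$ has a minimizer $\mu^0$, with finite value $V^0$. Let $J,\omega,g$ correspond to $(0,\mu^0)$.

As in Appendix~\ref{aB}, \eqref{dir} gives $g\le V^0$, with equality $\mu^0$-almost everywhere. If $\mu^0$ had bounded support, \eqref{tails} would give $\omega(x)\to\infty$, and $g$ would be unbounded. So every minimizer has unbounded support.

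Spending a fraction $\epsilon$ of the budget on bits distributed according to $\nu$ makes any convergent sequence regular, by Lemma~\ref{l2}(iii). This raises $\E[1/J]$ by a factor of at most $1/(1-\epsilon)$. Together with \eqref{lower}, it follows that the best purely 1-bit designs have $nR\to V^0$. Limits of designs with identical thresholds have bounded support and are not minimizers. Compactness and \eqref{lower} give part 3.

For part 2, $g\le V^0$ implies that $\omega$ has integral at most $V^0/I(1)$ over every unit interval. Hence
\[
\epsilon_L:=\sup_t\int_{|x-t|>L}\omega(x)I(x-t)\,dx\to0\qquad(L\to\infty).
\]
Since $\mu^0$ has unbounded support, we can choose $2^b-1$ points $t_j$ with $g(t_j)=V^0$ that are more than $2L$ apart. The $b$-bit quantizer with these thresholds determines each of the corresponding bits. So its Fisher information satisfies $\mathcal I(x)\ge\max_jI(x-t_j)$. For large $L$,
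\[
\E[\mathcal I/J^2]\ge(2^b-1)(V^0-\epsilon_L)>\kappa V^0 .
\]
By \eqref{dir} with $\tilde J=\mathcal I/\kappa$, moving a small fraction of the budget to copies of this quantizer makes the limiting criterion strictly smaller than $V^0$. Spending a still smaller fraction on $\nu$ keeps this inequality and makes the sequence regular. Then \eqref{L2} gives $\lim nR<V^0$, which proves part 2. \hfill$\square$

\end{document}
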